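\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,mathtools,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\Ubar}{\overline{\mathcal U}}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathsf T}
\newcommand{\Cf}{\mathfrak C}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Debiased Machine Learning without Coercivity:\\ Identification, Estimation, and Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In automatic debiased machine learning, the Riesz representer $\alpha_0$ solves a linear equation whose bilinear form is unknown. Chen, Cheng, and Fang (2026) identify $\alpha_0$ when the form is coercive and estimate it when the form is also symmetric. For endogenous first steps they further need an estimated conditional expectation operator. We remove these three requirements and determine what replaces them. Under a variance bound, uniformly consistent estimation over a compact convex class can be guaranteed if and only if every form in the weak closure of the model identifies $\alpha_0$. When this closure is convex, the minimax risk over a reproducing kernel ball is within a factor of 14 of the risk for the least favorable \emph{known} form, at every sample size and every degree of ill-posedness. When its members are also uniformly bounded below, $\alpha_0$ solves a maximin problem that extends Riesz regression, and it can be estimated at the regression rate over every compact convex class.
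\end{abstract}

\section{Introduction}

Debiased machine learning (DML) protects inference on a parameter $\theta_0$ from errors in a first step $\gamma_0$ by adding a correction term to the moment function \citep{CEINR}. The correction involves a second unknown function, the Riesz representer $\alpha_0$. Automatic DML learns $\alpha_0$ from the orthogonality condition itself, which is a linear equation
\begin{equation}\label{eq:orth}
\Psi_0(b)+\Upsilon_0(\alpha_0,b)=0\quad\text{for all test directions }b.
\end{equation}
The linear form $\Psi_0$ and the bilinear form $\Upsilon_0$ are both unknown expectations.

\citet{CCF}, henceforth CCF, give a general theory of \eqref{eq:orth}. Their Theorem 3.1 identifies $\alpha_0$ if $\Upsilon_0$ is coercive, that is, $|\Upsilon_0(a,a)|\ge\varkappa\|a\|^2$. Their Theorems 3.2 and 3.3 add symmetry and obtain a quadratic criterion and a convergence rate. Endogenous first steps are brought into this form through an unknown operator $\Pi_0$, whose estimation error enters the rate in their Theorem 3.4. For a single known form, coercivity can of course be weakened to invertibility. The difficulty is statistical. The directions $b$ that expose a wrong candidate depend on $\Upsilon_0$, and consistent estimation may fail even when every form allowed by the model is an isometry.

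We therefore study the set $\U$ of all forms that the model allows. Our first contribution replaces coercivity and symmetry by the condition that the forms in the convex hull of $\U$ be uniformly bounded below. This condition is equivalent to coercivity along a known, possibly nonlinear, map. It yields identification, a maximin characterization of $\alpha_0$, and a convergence rate over general sieves (Theorems \ref{thm:id}--\ref{thm:rate}). The identification and characterization theorems of CCF are special cases. We exhibit an instrumental variable model that satisfies our condition and that no linear change of test directions makes coercive.

Our second contribution drops the lower bound altogether. We construct a sequential estimator that competes with an oracle who knows the form, although it never estimates the form (Theorem \ref{thm:seq}). It needs no source, link, or closedness condition.

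Our third contribution, and the main result, shows that these guarantees are sharp (Theorem \ref{thm:main}). Let $\mathcal R_n$ be the best root mean squared error that can be guaranteed from knowledge of $\U$, a class $\A$ for $\alpha_0$, and variance bounds. Let $\mathcal G_n(\Upsilon)$ be the minimax risk in the Gaussian inverse problem with known operator $\Upsilon$, and let $\Ubar$ be the weak closure of $\U$. Then $\mathcal R_n\to0$ if and only if every member of $\Ubar$ is one-to-one on $\A$. If $\Ubar$ is convex and $\A$ is a reproducing kernel ball, then for every $n$
\[
\sup_{\Upsilon\in\Ubar}\mathcal G_n(\Upsilon)\ \le\ \mathcal R_n\ \le\ 14\sup_{\Upsilon\in\Ubar}\mathcal G_n(\Upsilon).
\]
In well-posed convex models, the same comparison holds in order of magnitude for every compact convex class. This covers classes built from monotone or convex functions.

Several strands of earlier work are close. Riesz regression is due to \citet{CNQS}. Adversarial estimators for endogenous problems require a test class of limited complexity that approximately contains the images of the candidates under the operator \citep{DLMS,Bb,Bc}. \citet{Ba} avoid this closedness condition under a source condition, at a slower rate. \citet{GRR} reduce the effect of an estimated operator to second order, and \citet{HR} treat noisy positive definite operators with a given degree of ill-posedness. For Bellman equations, closedness has been avoided by exploiting contraction \citep{XJ,LK}, and \citet{LSK} use tournaments for model selection. \citet{SRR} rule out uniformly consistent estimation of functionals when identification may be arbitrarily weak, whereas our obstruction also arises when it is uniformly strong. To our knowledge, neither the weak closure criterion nor the comparison with known operators in general convex models has appeared before.

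Most of our tools are classical. Coercivity along a linear map is the T-coercivity of numerical analysis \citep{Ciarlet}, and least favorable elements of least norm are familiar from robust filtering \citep{VP}. Estimation by pairwise tests goes back to Le Cam and Birg\'e \citep[see][]{Birge}, and its median-of-means form to \citet{LM} and \citet{LL}. The sequential estimator uses the approachability strategy of \citet{Blackwell}. The lower bounds use a Gaussian mixture calculation \citep{IS} and the analysis of known operators in \citet{Neykov} and \citet{PWX}.

Throughout, $\mathbf A$ and $\mathbf D$ are separable real Hilbert spaces, with norms written $\|\cdot\|$. We identify a continuous linear form on $\mathbf D$ with a vector in $\mathbf D$, and a continuous bilinear form on $\mathbf A\times\mathbf D$ with the operator defined by $\langle\Upsilon a,b\rangle=\Upsilon(a,b)$. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\conv$ for the convex hull.

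Section \ref{sec:setup} gives the setup and examples. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The theorems are proved in the appendix.

\section{The Setup and Examples}\label{sec:setup}

\subsection{The Orthogonality Equation}

Let $\theta_0$ solve $E[g(X,\theta_0,\gamma_0)]=0$, where $\gamma_0$ lies in a set $\Gamma$ that may encode shape constraints. Let $\phi(X,\theta,\gamma,\alpha)$ be the first step influence function, assumed linear in $\alpha$. Orthogonality of $g+\phi$ is equation \eqref{eq:orth} with
\[
\Psi_0(b)=\nabla_\gamma E[g(X,\theta_0,\gamma_0)][b],\qquad
\Upsilon_0(a,b)=\nabla_\gamma E[\phi(X,\theta_0,\gamma_0,a)][b].
\]
Here $a\in\mathbf A$, and $b$ ranges over the closed linear span $\mathbf D$ of $\Gamma-\gamma_0$. CCF first factor both derivatives through a linear map $\Pi_0$. Their equation is then \eqref{eq:orth} with $\mathbf A=\mathbf D$ equal to the closure $\mathbf A_0$ of the range of $\Pi_0$. We allow any pair $(\mathbf A,\mathbf D)$ and need no factorization.

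The data enter through known functions $h$ and $l$, linear in each function argument, such that
\[
\Psi_0(b)=E[h(X,b)],\qquad \Upsilon_0(a,b)=E[l(X,a,b)].
\]
We set $m(x,a,b)=h(x,b)+l(x,a,b)$ and observe an i.i.d.\ sample $\{X_i\}_{i=1}^n$.\footnote{We take $h$ and $l$ jointly measurable and odd in $b$. Linearity in $b$ is needed only almost surely, which permits evaluation of a member of $L^2$ at a random point. Suprema over uncountable sieves are handled by outer expectations.}

The \emph{model} is a known nonempty set $\U$ of bilinear forms that contains $\Upsilon_0$. Its members have operator norm at most $L$, where $L\ge1$. Its \emph{weak closure} $\Ubar$ consists of the pointwise limits of sequences in $\U$. By separability, $\Ubar$ is compact and metrizable under pointwise convergence. Since $\Upsilon_0$ is linear in the law of $X$, any restrictions on that law that are preserved under mixing give a convex $\U$, and hence a convex $\Ubar$. Bounds on a joint density, support restrictions, and smoothness bounds are of this kind.

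\subsection{Examples}

The first two examples concern the nonparametric instrumental variable model $E[Y-\gamma_0(Z)|W]=0$ with $Z,W\in[0,1]$. The parameter $\theta_0=E[h(X,\gamma_0)]$ is a mean-square continuous linear functional. Thus $l(X,a,b)=-a(W)b(Z)$, and we take $\mathbf A=\mathbf D=L^2[0,1]$. Fix constants $0<\underline c\le1$ and $\bar c\ge10$.

\begin{ex}[Partial compliance]\label{ex:comp}
An assigned dose $W$ has density $f\in[\underline c,\bar c]$. Given $W$, the dose received is $Z=W$ with probability $p(W)\ge\underline p$, where $1/2<\underline p<1$. Otherwise $Z$ is drawn from a density $k(W,\cdot)\le\bar c$. The functions $f$, $p$, and $k$ are unknown and merely measurable. The model is convex. The set $\{\Upsilon1\colon\Upsilon\in\U\}$ is not totally bounded, so no test class with finite covering numbers contains it.\qed
\end{ex}

\begin{ex}[Capped treatment]\label{ex:cap}
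The instrument is a cap on the treatment, so $Z\le W$. The joint density satisfies $f\le\bar c$ and $f(z,z)\ge\underline c$, and $f(z,\cdot)$ is $\bar c$-Lipschitz on $[z,1]$. No smoothness in $z$ is imposed. The model is convex. Its operators are compact, so none of them is coercive.\qed
\end{ex}

\begin{ex}[A slope of unknown sign]\label{ex:sign}
Let $E[Y-R\gamma_0(Z)|Z]=0$, with $Z$ uniform on $[0,1]$ and $R$ observed. Then $\Upsilon_0$ is multiplication by $-\nu$, where $\nu(Z)=E[R|Z]$. If the model says only that $|\nu|=1$, every form is a bijective isometry. However, rapidly alternating signs converge weakly to zero, so $0\in\Ubar$.\qed
\end{ex}

\section{The General Framework}\label{sec:theory}

We treat the population problem first, then two estimators, and then their optimality.

\subsection{Identification and Characterization}

Call $\T\colon\mathbf A\to\mathbf D$ a \emph{test map} for $\Upsilon$ with constant $\varkappa>0$ if, for all $u\in\mathbf A$,
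\begin{equation}\label{eq:test}
\T(-u)=-\T(u),\qquad\|\T(u)\|\le\|u\|,\qquad\Upsilon(u,\T(u))\le-\varkappa\|u\|^2.
\end{equation}
The map need not be linear. For a coercive form, $\Upsilon(u,u)$ has a constant sign, so coercivity says exactly that the identity or its negative is a test map. An estimator can use a test map only if one is available without knowledge of $\Upsilon_0$. The next condition determines when this is so.

\begin{ass}\label{ass:hull}
For some $\varkappa>0$, $\|\Upsilon u\|\ge\varkappa\|u\|$ for all $u\in\mathbf A$ and $\Upsilon\in\conv\U$.
\end{ass}

For a convex model, Assumption \ref{ass:hull} asks only that solutions of \eqref{eq:orth} depend on $\Psi_0$ in a uniformly stable way.

\begin{thm}\label{thm:id}
Assumption \ref{ass:hull} holds if and only if a single map $\T$ satisfies \eqref{eq:test} for every $\Upsilon\in\U$, with the same $\varkappa$. In that case \eqref{eq:orth} has at most one solution. If, in addition, some member of $\conv\U$ is onto, then \eqref{eq:orth} has exactly one solution for every $\Upsilon_0\in\U$ and every $\Psi_0\in\mathbf D$.
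\end{thm}

To recover Theorem 3.1 of CCF, take $\mathbf A=\mathbf D=\mathbf A_0$ and let $\U$ consist of $\Upsilon_0$ and whichever of $\pm\varkappa I$ has the same sign.

CCF observe that \eqref{eq:orth} is not the first order condition of any functional unless $\Upsilon_0$ is symmetric. Two candidates can nevertheless be compared. Define
\[
\Cf_0(a,a')=\Psi_0(\T(a-a'))+\Upsilon_0\Big(\frac{a+a'}{2},\T(a-a')\Big).
\]
This criterion is antisymmetric in $(a,a')$ and is the expectation of a known function.

\begin{thm}\label{thm:char}
(i) Let $\T$ be a test map for $\Upsilon_0$ with constant $\varkappa$, and let $\alpha_0\in\mathcal S\subset\mathbf A$ solve \eqref{eq:orth}. Then $\alpha_0$ is the unique maximizer over $\mathcal S$ of $\mathfrak M_0(a)=\inf_{a'\in\mathcal S}\Cf_0(a,a')$. More precisely, $\mathfrak M_0(\alpha_0)=0$ and $\mathfrak M_0(a)\le-\varkappa\|a-\alpha_0\|^2/2$.

(ii) Conversely, let $\Cf[\Psi,\Upsilon](a,a')$ be any criterion that is affine in $(\Psi,\Upsilon)$ and antisymmetric in $(a,a')$. Suppose it always prefers the truth: $\Cf[-\Upsilon a,\Upsilon](a,a')>0$ for all $\Upsilon\in\U$ and distinct $a,a'\in\mathcal S$. Then every member of $\conv\U$ is one-to-one on $\mathcal S$.
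\end{thm}

If $\Upsilon_0$ is symmetric and $\T$ is the identity, $\Cf_0(a,a')$ is the difference between the values of $\alpha\mapsto\Upsilon_0(\alpha,\alpha)/2+\Psi_0(\alpha)$ at $a$ and at $a'$. Part (i) is then the quadratic characterization in Theorem 3.2 of CCF. Part (ii) shows that the convex hull cannot be avoided by choosing another criterion of this type.

\subsection{Estimation}

\subsubsection{Maximin Riesz Regression}

Given a sieve $\mathbf A_n\subset\mathbf A$ and a penalty $\lambda_nJ_n\ge0$, let
\[
\hat\Cf_n(a,a')=\frac1n\sum_{i=1}^n m\Big(X_i,\frac{a+a'}2,\T(a-a')\Big).
\]
Let $\hat\alpha_n\in\mathbf A_n$ maximize, up to an error $O_p(\delta_n^2)$, the function
\begin{equation}\label{eq:maximin}
a\mapsto\inf_{a'\in\mathbf A_n}\{\hat\Cf_n(a,a')-\lambda_nJ_n(a)+\lambda_nJ_n(a')\}.
\end{equation}
When $l$ is symmetric and $\T$ is the identity, this is penalized Riesz regression.

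\begin{ass}\label{ass:sieve}
(i) Some $\alpha_{0,n}\in\mathbf A_n$ satisfies $\|\Psi_0+\Upsilon_0\alpha_{0,n}\|^2+\lambda_nJ_n(\alpha_{0,n})\le\delta_n^2$, where $\delta_n>0$. (ii) For all $\delta\ge\delta_n$,
\[
E\sup\big\{|(\hat\Cf_n-\Cf_0)(a,\alpha_{0,n})|\colon a\in\mathbf A_n,\ \|a-\alpha_{0,n}\|^2+\lambda_nJ_n(a)\le\delta^2\big\}\le\frac{\omega_n(\delta)}{\sqrt n},
\]
where $\omega_n(\delta)/\delta^\varsigma$ is nonincreasing for some $\varsigma<2$ and $\omega_n(\delta_n)\le\sqrt n\delta_n^2$.
\end{ass}

These are the usual approximation and modulus conditions. The modulus is taken over balls, where CCF use annuli.

\begin{thm}\label{thm:rate}
If $\T$ is a test map for $\Upsilon_0$ and Assumption \ref{ass:sieve} holds, then $\|\hat\alpha_n-\alpha_{0,n}\|=O_p(\delta_n)$. If $\alpha_0$ solves \eqref{eq:orth}, then also $\|\hat\alpha_n-\alpha_0\|=O_p(\delta_n)$.
\end{thm}

\begin{rem}
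The constants in the proof depend only on $\varkappa$ and $\varsigma$, so the theorem applies conditionally on estimates from an independent sample. In Theorem 3.4 of CCF, the forms contain a nuisance $\nu_0$, the sieve is $\hat\Pi_n(\Delta\Gamma_n)$, and $\Pi_0\eta_{0,n}$ approximates $\alpha_0$. As their proof shows, their Assumption 3.5(iv) makes \eqref{eq:orth} hold on a closed subspace that contains the sieve with probability approaching one. A consistent $\hat\nu_n$ changes the forms by $O(\|\hat\nu_n-\nu_0\|)$, so the identity remains a test map. Take $\alpha_{0,n}=\hat\Pi_n\eta_{0,n}$ and impose the modulus condition conditionally. Theorem \ref{thm:rate} then gives the rate
\[
\delta_n+\|\hat\nu_n-\nu_0\|+\|(\hat\Pi_n-\Pi_0)\eta_{0,n}\|.
\]
Their rate is $\delta_n+\varrho_n\|\hat\nu_n-\nu_0\|+\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}$, where $\varrho_n\ge1$ bounds the radius of the sieve.\qed
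\end{rem}

\subsubsection{Ill-Posed Models}

We now drop Assumption \ref{ass:hull}. The remaining results concern a known class $\A$ for $\alpha_0$.

\begin{ass}\label{ass:class}
(i) $\A\subset\mathbf A$ is compact and convex, has more than one point, and contains a solution $\alpha_0$ of \eqref{eq:orth}. (ii) $\mathrm{Var}[m(X,a,b)]\le\sigma^2\|b\|^2$ for all $a\in\A$ and $b\in\mathbf D$, where $\sigma>0$.
\end{ass}

\begin{ass}\label{ass:ball}
(i) $\A$ is the closed unit ball of a separable Hilbert space $\mathbf E$ compactly embedded in $\mathbf A$, and $\|\Upsilon a\|\le\sigma$ for all $a\in\A$ and $\Upsilon\in\U$. (ii) $l(x,a,b)=\langle a,\ell(x,b)\rangle_{\mathbf E}$ for $a\in\mathbf E$, where $E\|\ell(X,b)-E\ell(X,b)\|_{\mathbf E}^2\le\sigma^2\|b\|^2$.
\end{ass}

In Examples \ref{ex:comp} and \ref{ex:cap}, Assumption \ref{ass:class}(ii) holds for some $\sigma$ whenever $\A$ is uniformly bounded. If $\mathbf E$ has a bounded reproducing kernel $\kappa$, then $\ell(X,b)=-b(Z)\kappa(W,\cdot)$, and Assumption \ref{ass:ball} holds for large enough $\sigma$. Sobolev balls of order at least one are examples.

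Our benchmark is the risk with a known form. Let $\zeta$ be standard Gaussian white noise on $\mathbf D$. Define $\mathcal G_n(\Upsilon)$ as the minimax root mean squared error, in the norm of $\mathbf A$, for estimating $\alpha\in\A$ from the observation $\Upsilon\alpha+\sigma\zeta/\sqrt n$. A linear estimator in that problem applies a Hilbert--Schmidt operator $B\colon\mathbf D\to\mathbf A$ to the observation. The best balance of its bias and standard deviation is
\[
r_n(\Upsilon)=\inf_B\max\Big\{\sup_{a\in\A}\|a-B\Upsilon a\|,\ \frac{\sigma\|B\|_{\HS}}{\sqrt n}\Big\}.
\]
Set $r_n=\sup_{\Upsilon\in\conv\U}r_n(\Upsilon)$. A good $B$ depends on $\Upsilon$, and in general no single $B$ serves the whole model. We therefore use a new operator $B_i$ for each observation, chosen to correct the bias accumulated so far.

Fix $r>r_n$, put $\rho=r\sqrt n/\sigma$, and let $\{v_k\}$ be an orthonormal basis of $\mathbf A$. Regard each $\Upsilon$ as an operator on $\mathbf E$, with adjoint $\Upsilon^*\colon\mathbf D\to\mathbf E$. Define the closed convex set
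\[
\mathcal C=\Big\{C\colon\mathbf E\to\mathbf A\text{ linear}\ :\ \|C\|_{\HS}\le\sigma\rho,\ \sup_{a\in\A}\|a-Ca\|\le r\Big\}.
\]
Starting from $S_0=0$, carry out the following steps for $i=1,\dots,n$, using the Hilbert--Schmidt norm throughout.
\begin{enumerate}
\item Define $\Delta_i$ so that $S_{i-1}+\Delta_i$ is the projection of $S_{i-1}$ onto $(i-1)\mathcal C$.
\item Let $Q_i$ be the element of least norm in the closed convex hull of $\{\Delta_i\Upsilon^*\colon\Upsilon\in\U\}$. Set $B_i=\rho Q_i/\|Q_i\|_{\HS}$, with $B_i=0$ if $Q_i=0$.
\item Set $S_i=S_{i-1}+C_i$, where $C_ia=\sum_k l(X_i,a,B_i^*v_k)v_k$.
\end{enumerate}
The estimator is
\[
\tilde\alpha_n=-\frac1n\sum_{i=1}^n\sum_k h(X_i,B_i^*v_k)v_k.
\]

\begin{thm}\label{thm:seq}
Let Assumptions \ref{ass:class} and \ref{ass:ball} hold. For every $n$ and every $r>r_n$,
\[
\{E\|\tilde\alpha_n-\alpha_0\|^2\}^{1/2}\le(2+\sqrt5)\,r.
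\]
Moreover, $r_n\le\pi\sup_{\Upsilon\in\conv\U}\mathcal G_n(\Upsilon)$.
\end{thm}

The bound has no term for operator estimation, and no covering number of $\U$ or of a test class appears in it. Each observation is used once, and steps 1 and 2 are convex projection problems.

\subsection{The Minimax Risk}

A \emph{design} consists of a sample space, functions $h$ and $l$, and a set of laws for $X$. Fix $\U$, $\A$, and $\sigma$. Call a design \emph{admissible} if $\Upsilon_0\in\U$ and Assumption \ref{ass:class} holds under each of its laws. An automatic method should work in all such designs, so we define
\[
\mathcal R_n=\sup_{\text{admissible designs}}\ \inf_{\hat\alpha}\ \sup_{P,\alpha_0}\ \{E_P\|\hat\alpha-\alpha_0\|^2\}^{1/2},
\qquad\mathcal G_n^*=\sup_{\Upsilon\in\Ubar}\mathcal G_n(\Upsilon).
\]
The inner supremum is over the laws of the design and the corresponding solutions of \eqref{eq:orth} in $\A$. The estimator may be tailored to the design.

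Let $M(\epsilon)$ be the largest size of a subset of $\A$ whose pairwise distances lie in $(\epsilon,4\epsilon]$, and let
\[
\epsilon_n=\inf\{\epsilon>0\colon\sigma^2\log M(\epsilon)\le n\epsilon^2\}.
\]
Local entropy equations of this kind give the minimax rate of ordinary Gaussian regression over convex classes \citep{Neykov}.

\begin{thm}\label{thm:main}
Let $\A$ be compact and convex with more than one point.

(i) For every model and every $n$, $\mathcal R_n\ge\mathcal G_n^*$. Moreover, $\mathcal R_n\to0$ if and only if every $\Upsilon\in\Ubar$ is one-to-one on $\A$.

(ii) Let $\Ubar$ be convex and let Assumption \ref{ass:ball}(i) hold. Include Assumption \ref{ass:ball}(ii) in the definition of an admissible design. Then $\mathcal G_n^*\le\mathcal R_n\le14\,\mathcal G_n^*$ for every $n$.

(iii) Under Assumption \ref{ass:hull}, there is a constant $c$ depending only on $\varkappa$ and $L$ such that $\epsilon_n/(72L)\le\mathcal G_n^*\le\mathcal R_n\le c\,\epsilon_n$ for all large $n$.
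\end{thm}

The upper bound in (iii) is attained by \eqref{eq:maximin} on a finite net, with medians of means in place of means. The upper bounds hold in each admissible design. The lower bounds say that they cannot be improved under the stated assumptions. A particular design may carry further information and be easier.

\begin{rem}
When $\Ubar$ is convex, Assumption \ref{ass:hull} is necessary for the upper bound in (iii) to hold for all classes with one constant. Let $\A$ be a segment with unit direction $u$. Then $\sqrt n\epsilon_n\to\sigma\sqrt{\log4}$. The benchmark problem is that of a bounded normal mean, so $\sqrt n\,\mathcal G_n(\Upsilon)\to\sigma/\|\Upsilon u\|$. By (i), $\|\Upsilon u\|$ must be bounded away from zero over $u$ and $\Upsilon\in\Ubar$.\qed
\end{rem}

\begin{rem}
Convexity cannot be dropped from (ii). Take $\mathbf A=\mathbf R$, $\A=[-1,1]$, and $\sigma=1$. Let $\U$ consist of the maps $a\mapsto ae_j$, where $e_1,\dots,e_N$ are orthonormal. Then $\Ubar=\U$ and $\mathcal G_n^*\le n^{-1/2}$. The construction in the proof of (i), with $\bar\Upsilon=0$, gives $\liminf_{N\to\infty}\mathcal R_n\ge1$ for each $n$.\qed
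\end{rem}

\subsection{Examples Revisited}

\noindent\textbf{Example \ref{ex:comp} (cont.).}
Let $\beta=(1-\underline p)/\underline p<1$ and $\lambda=\beta\sqrt{\bar c}/(1-\beta)$. For $u\in\mathbf A$, put $v=fpu$. Then $-\Upsilon u=v+Hv$, where
\[
Hv(z)=\int\frac{1-p(w)}{p(w)}v(w)k(w,z)\,\mathrm dw.
\]
Minkowski's inequality gives $\|Hv\|_1\le\beta\|v\|_1$ and $\|Hv\|\le\beta\sqrt{\bar c}\|v\|_1$. Hence
\[
\langle v+Hv,u\rangle\ge\underline c\,\underline p\|u\|^2-\beta\sqrt{\bar c}\|v\|_1\|u\|,\qquad
\langle v+Hv,\operatorname{sgn}u\rangle\ge(1-\beta)\|v\|_1.
\]
It follows that $\T(u)=(u+\lambda\|u\|\operatorname{sgn}u)/(1+\lambda)$ is a test map for the whole model, with $\varkappa=\underline c\,\underline p/(1+\lambda)$.

Uniformly bounded monotone functions have metric entropy $O(\epsilon^{-1})$, and uniformly bounded convex functions have metric entropy $O(\epsilon^{-1/2})$ \citep{VW,GS}. If $\alpha_0$ is a difference of two such functions, Theorem \ref{thm:main}(iii) gives the rates $n^{-1/3}$ and $n^{-2/5}$, respectively. Both meet the $o_p(n^{-1/4})$ requirement on the representer in Proposition 3.1 of CCF.

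No linear test map exists when $\underline p\le3/5$. To see this, take $f=1$ and $p=3/5$, and restrict attention to step functions on ten equal cells. The model contains $-\frac35(I+\frac23K^\intercal)$ for every $10\times10$ stochastic matrix $K$. Given a linear test map, project it onto the step functions and average over permutations of the cells. The result is again a test map, and it acts on mean-zero vectors as a scalar $t$. The matrix $K$ with equal entries forces $t>0$. Now take $u=(2,1,1,1,1,-2,-1,-1,-1,-1)$, and let $K$ send the first five cells to the sixth and the last five to the first. Then $u^\intercal(I+\frac23K^\intercal)u=16-16=0$, which contradicts \eqref{eq:test}.\qed

\medskip
\noindent\textbf{Example \ref{ex:cap} (cont.).}
Write $Va(z)=\int_z^1a(w)\,\mathrm dw$. Integration by parts gives
\[
-\Upsilon a(z)=f(z,z)Va(z)+\int_z^1Va(w)\,\partial_wf(z,w)\,\mathrm dw.
\]
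The Neumann series for this Volterra equation yields $\underline c\,e^{-\bar c/\underline c}\|Va\|\le\|\Upsilon a\|\le2\bar c\|Va\|$. Thus $V=R_\Upsilon\Upsilon$ for uniformly bounded operators $R_\Upsilon$, and $r_n=O(r_n(V))$. On a Sobolev ball of integer order $s\ge1$, $\mathcal G_n(V)$ has order $n^{-s/(2s+3)}$ \citep[see][]{Cavalier}. By Theorem \ref{thm:seq}, $\tilde\alpha_n$ attains this known-operator rate.\qed

\medskip
\noindent\textbf{Example \ref{ex:sign} (cont.).}
Since $0\in\Ubar$, Theorem \ref{thm:main}(i) shows that $\mathcal R_n$ does not tend to zero for any class $\A$. Stable identification under each form in the model is therefore not a substitute for coercivity.\qed

\section{Conclusion}\label{sec:conc}

Whether the Riesz representer can be estimated automatically is decided by the weak closure of the model. When that closure is convex, ignorance of the form costs only a constant factor in two settings: reproducing kernel balls with arbitrary ill-posedness, and arbitrary compact convex classes in well-posed models. We do not know whether the comparison holds when both the class and the ill-posedness are arbitrary. Our constructions take the model and the norms as given, and the computational cost of the estimators depends on how the model and the class are described.

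\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}

If $q$ is the element of least norm in a nonempty closed convex subset $\mathcal K$ of a Hilbert space, then
\begin{equation}\label{eq:proj}
\langle x,q\rangle\ge\|q\|^2\quad\text{for all }x\in\mathcal K.
\end{equation}
Applying this to two such sets at Hausdorff distance $\eta$ gives $\|q-q'\|^2\le\eta(\|q\|+\|q'\|)$. Thus $q$ depends continuously on $\mathcal K$, and the least-norm selections used below are measurable.

\medskip
\noindent{\sc Proof of Theorem \ref{thm:id}:}
Suppose Assumption \ref{ass:hull} holds. For $u\ne0$, let $q(u)$ be the element of least norm in the closure of $\{\Upsilon u\colon\Upsilon\in\conv\U\}$. Then $\|q(u)\|\ge\varkappa\|u\|$ and $q(-u)=-q(u)$. Set $\T(u)=-\|u\|q(u)/\|q(u)\|$ and $\T(0)=0$. By \eqref{eq:proj},
\[
\Upsilon(u,\T(u))\le-\|u\|\|q(u)\|\le-\varkappa\|u\|^2\quad\text{for all }\Upsilon\in\U.
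\]
Conversely, \eqref{eq:test} extends from $\U$ to $\conv\U$ by linearity in $\Upsilon$. The Cauchy--Schwarz inequality then gives Assumption \ref{ass:hull}. Uniqueness of solutions follows from injectivity.

For existence we use the method of continuity. Let $\Upsilon_1\in\conv\U$ be onto, and set $\Upsilon_t=(1-t)\Upsilon_0+t\Upsilon_1$ for $t\in[0,1]$. If $\Upsilon_t$ is onto, its inverse has norm at most $1/\varkappa$. A Neumann series then shows that $\Upsilon_s$ is invertible whenever $2L|s-t|<\varkappa$. Finitely many such steps lead from $t=1$ to $t=0$.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{thm:char}:}
For any $a,a'$ and $u=a-a'$,
\begin{equation}\label{eq:basic}
\Cf_0(a,a')=\langle\Psi_0+\Upsilon_0a',\T(u)\rangle+\tfrac12\Upsilon_0(u,\T(u))
\le\|\Psi_0+\Upsilon_0a'\|\|u\|-\tfrac\varkappa2\|u\|^2.
\end{equation}
Taking $a'=\alpha_0$ gives the bound on $\mathfrak M_0(a)$. Antisymmetry gives $\Cf_0(\alpha_0,a)\ge0$, with equality at $a=\alpha_0$. This proves (i).

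For (ii), affinity extends the assumed strict inequality to every $\Upsilon\in\conv\U$. If $\Upsilon a=\Upsilon a'$ with $a\ne a'$, then $\Cf[-\Upsilon a,\Upsilon]$ is positive at both $(a,a')$ and $(a',a)$. This contradicts antisymmetry.\qed

\medskip
The next lemma is deterministic. It is used for Theorems \ref{thm:rate} and \ref{thm:main}(iii).

\begin{lem}\label{lem:det}
Let $\T$ be a test map for $\Upsilon_0$ with constant $\varkappa$. Let $a^*\in\mathcal S\subset\mathbf A$, $J\colon\mathcal S\to[0,\infty)$, and $r>0$ satisfy $\|\Psi_0+\Upsilon_0a^*\|^2+J(a^*)\le r^2$. Put $y(a)=\{\|a-a^*\|^2+J(a)\}^{1/2}/r$. Suppose $\hat\Cf$ is antisymmetric and, for some $\Xi\ge1$ and $q\in[1,2)$,
\[
(\hat\Cf-\Cf_0)(a,a^*)\le\Xi r^2\max\{1,y(a)\}^q\quad\text{for all }a\in\mathcal S.
\]
If $\hat a$ maximizes $\inf_{a'\in\mathcal S}\{\hat\Cf(a,a')-J(a)+J(a')\}$ over $a\in\mathcal S$ to within $\Xi r^2$, then $\|\hat a-a^*\|\le c\,\Xi^{1/(2-q)}r$, where $c$ depends only on $\varkappa$ and $q$.
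\end{lem}

\noindent{\sc Proof:}
Let $F(a)=\hat\Cf(a,a^*)-J(a)+J(a^*)$ and $c_0=\min\{\varkappa/2,1\}$. By \eqref{eq:basic} and Young's inequality,
\[
F(a)/r^2\le3\Xi\max\{1,y(a)\}^q-c_0y(a)^2\le c_1\Xi^{2/(2-q)}-c_0y(a)^2/2,
\]
where $c_1$ depends only on $c_0$ and $q$. The objective at $\hat a$ is at most $F(\hat a)$. By antisymmetry, the objective at $a^*$ equals $-\sup_{\mathcal S}F$. Hence $F(\hat a)\ge-\sup_{\mathcal S}F-\Xi r^2$. It follows that $c_0y(\hat a)^2/2\le(2c_1+1)\Xi^{2/(2-q)}$.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{thm:rate}:}
In Lemma \ref{lem:det}, take $\mathcal S=\mathbf A_n$, $a^*=\alpha_{0,n}$, $J=\lambda_nJ_n$, $r=\delta_n$, and $\max\{\varsigma,1\}<q<2$. Let
\[
\Xi_0=\sup_{a\in\mathbf A_n}\frac{|(\hat\Cf_n-\Cf_0)(a,a^*)|}{\delta_n^2\max\{1,y(a)\}^q}.
\]
Split $\mathbf A_n$ into $\{y\le1\}$ and the sets $\{2^{j-1}<y\le2^j\}$, $j\ge1$. Assumption \ref{ass:sieve}(ii) gives
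\[
E\Xi_0\le\sum_{j\ge0}\frac{\omega_n(2^j\delta_n)}{2^{(j-1)q}\sqrt n\delta_n^2}\le2^q\sum_{j\ge0}2^{j(\varsigma-q)}<\infty.
\]
The lemma therefore applies with some $\Xi=O_p(1)$, which proves the first claim. The second follows because $\varkappa\|\alpha_{0,n}-\alpha_0\|\le\|\Upsilon_0(\alpha_{0,n}-\alpha_0)\|\le\delta_n$.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{thm:seq}:}
Since $r>r_n$, each $\Upsilon\in\conv\U$ has an operator $B_\Upsilon$ with $\|B_\Upsilon\|_{\HS}\le\rho$ and bias at most $r$. By Assumption \ref{ass:ball}(i), $\|B_\Upsilon\Upsilon\|_{\HS}\le\sigma\rho$. Thus $B_\Upsilon\Upsilon\in\mathcal C$, and $\mathcal C$ is nonempty.

Write $E_i$ for expectation given $X_1,\dots,X_{i-1}$. These observations determine $\Delta_i$ and $B_i$. Define $D_i=\sum_km(X_i,\alpha_0,B_i^*v_k)v_k$. Because $\sum_k\|B_i^*v_k\|^2\le\rho^2$, equation \eqref{eq:orth} and Assumptions \ref{ass:class}(ii) and \ref{ass:ball}(ii) give
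\begin{equation}\label{eq:mom}
E_iC_i=B_i\Upsilon_0,\quad E_i\|C_i-B_i\Upsilon_0\|_{\HS}^2\le\sigma^2\rho^2,\quad E_iD_i=0,\quad E_i\|D_i\|^2\le\sigma^2\rho^2.
\end{equation}
In particular, the series defining $C_i$, $D_i$, and $\tilde\alpha_n$ converge almost surely.

We next show that $S_n/n$ approaches $\mathcal C$. Given the past, let $C'$ minimize $\langle\Delta_i,C\rangle_{\HS}$ over the weakly compact set $\mathcal C$. By \eqref{eq:proj} and the Cauchy--Schwarz inequality,
\begin{align}
\langle\Delta_i,B_i\Upsilon_0\rangle_{\HS}
&=\langle\Delta_i\Upsilon_0^*,B_i\rangle_{\HS}\ge\rho\|Q_i\|_{\HS}
=\inf_{\Upsilon\in\conv\U}\rho\|\Delta_i\Upsilon^*\|_{\HS}\notag\\
&\ge\inf_{\Upsilon\in\conv\U}\langle\Delta_i,B_\Upsilon\Upsilon\rangle_{\HS}\ge\langle\Delta_i,C'\rangle_{\HS}.\label{eq:black}
\end{align}
Define $\Delta_{n+1}$ by step 1. Convexity gives $S_{i-1}+\Delta_i+C'\in i\mathcal C$, so $\|\Delta_{i+1}\|_{\HS}\le\|\Delta_i+C'-C_i\|_{\HS}$. Using \eqref{eq:mom}, \eqref{eq:black}, and $\|C'-B_i\Upsilon_0\|_{\HS}\le2\sigma\rho$, we obtain
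\[
E_i\|\Delta_{i+1}\|_{\HS}^2\le\|\Delta_i+C'-B_i\Upsilon_0\|_{\HS}^2+\sigma^2\rho^2\le\|\Delta_i\|_{\HS}^2+5\sigma^2\rho^2.
\]
Since $\Delta_1=0$, it follows that $E\|\Delta_{n+1}\|_{\HS}^2\le5n\sigma^2\rho^2=5n^2r^2$.

Now $\bar C=(S_n+\Delta_{n+1})/n$ belongs to $\mathcal C$, and
\[
\tilde\alpha_n-\alpha_0=(\bar C\alpha_0-\alpha_0)-\frac1n\Delta_{n+1}\alpha_0-\frac1n\sum_{i=1}^nD_i.
\]
The first term has norm at most $r$. The second has root mean square at most $\sqrt5r$, because $\|\alpha_0\|_{\mathbf E}\le1$. The third is an average of martingale differences and has root mean square at most $\sigma\rho/\sqrt n=r$. This proves the first claim.

It remains to show that $r_n(\Upsilon)\le\tau$ for each $\Upsilon$, where $\tau=\pi\mathcal G_n(\Upsilon)$. This is a version of the known-operator bound of \citet{PWX}, and we include the argument. Identify the span $\mathbf E_k$ of the first $k$ vectors of an orthonormal basis of $\mathbf E$ with $\mathbf R^k$. Let $\iota\colon\mathbf R^k\to\mathbf A$ be the inclusion and $\Upsilon_k$ the restriction of $\Upsilon$. For positive semidefinite $\Lambda$ with $\tr\Lambda\le1$, set
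\[
R(B,\Lambda)=\|(\iota-B\Upsilon_k)\Lambda^{1/2}\|_{\HS}^2+\sigma^2\|B\|_{\HS}^2/n.
\]
If $\Lambda$ is nonsingular, completing the square gives
\[
\min_BR(B,\Lambda)=\tr[\iota^*\iota(\Lambda^{-1}+\mathcal I)^{-1}],\qquad\mathcal I=n\Upsilon_k^*\Upsilon_k/\sigma^2.
\]
Let $\lambda_j$ be the eigenvalues of $\Lambda$. Give $\alpha$ independent coordinates in the corresponding eigenbasis, with densities $\lambda_j^{-1/2}\cos^2(\pi t/(2\sqrt{\lambda_j}))$ on $|t|\le\sqrt{\lambda_j}$. This prior is supported in $\A$ and has information matrix $\pi^2\Lambda^{-1}$. Projecting an estimator onto $\iota(\mathbf R^k)$ can only reduce its error. The van Trees inequality \citep[see][]{GL} bounds the Bayes second moment matrix of the error below by the inverse of the sum of the prior and Fisher information matrices. Hence
\[
\mathcal G_n(\Upsilon)^2\ge\tr[\iota^*\iota(\pi^2\Lambda^{-1}+\mathcal I)^{-1}]\ge\pi^{-2}\min_BR(B,\Lambda).
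\]
The resulting bound $\min_BR(B,\Lambda)\le\tau^2$ extends to singular $\Lambda$, because $(1-t)R(B,\Lambda)\le R(B,(1-t)\Lambda+tI/k)$ for $t\in(0,1)$.

The function $R$ is continuous, convex in $B$, and affine in $\Lambda$, and $\Lambda$ ranges over a compact convex set. By the minimax theorem \citep{Sion}, $\inf_B\max_\Lambda R(B,\Lambda)\le\tau^2$. The infimum is attained because of the term $\|B\|_{\HS}^2$. Thus some $B^{(k)}$ satisfies $\sigma\|B^{(k)}\|_{\HS}/\sqrt n\le\tau$ and $\|a-B^{(k)}\Upsilon a\|\le\tau$ on $\A\cap\mathbf E_k$. If $\mathbf E$ is finite dimensional, we are done. Otherwise, a weak subsequential limit of $B^{(k)}$ satisfies both bounds for every $k$, and hence on all of $\A$ by density.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{thm:main}(i):}
We first prove the lower bound. Fix $n$ and $\bar\Upsilon\in\Ubar$. Choose $\Upsilon_j\in\U$, $j\ge1$, such that $F_j=\Upsilon_j-\bar\Upsilon$ tends to zero pointwise. The $F_j$ are uniformly bounded, so the convergence is uniform on products of compact sets. Each $F_i\A$ is compact. Passing to a subsequence, we may therefore assume
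\begin{equation}\label{eq:near}
|\langle F_ia,F_ja'\rangle|\le2^{-j}\quad\text{for all }i<j\text{ and }a,a'\in\A.
\end{equation}
Let $d=2L\max_{a\in\A}\|a\|$. For any $a_1,\dots,a_N\in\A$, the Gram matrix of the vectors $F_ja_j$ has absolute row sums at most $d^2+1$. Hence
\begin{equation}\label{eq:bessel}
\sum_{j=1}^N\sup_{a\in\A}F_j(a,b)^2\le(d^2+1)\|b\|^2\quad\text{for all }N\text{ and }b.
\end{equation}

Fix $t\in(0,1)$, and choose $s>0$ with $t^2\sigma^2+s^2(d^2+2)\le\sigma^2$. For $j\le N$ and $\alpha\in\A$, let $P_{j,\alpha}$ be the law of $X=(G,G',\xi)$ with independent components
\[
G=\bar\Upsilon\alpha+t\sigma\zeta,\qquad G'=F_j\alpha+s\zeta',\qquad\xi\sim\mathrm N(e_j,s^2I_N).
\]
Here $\zeta$ and $\zeta'$ are white noises on $\mathbf D$, and $e_j$ is the $j$th coordinate vector of $\mathbf R^N$. Define
\[
h(X,b)=-G(b)-G'(b),\qquad l(X,a,b)=\bar\Upsilon(a,b)+\sum_{i=1}^N\xi_iF_i(a,b).
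\]
Under $P_{j,\alpha}$ we have $\Upsilon_0=\Upsilon_j$ and $\Psi_0=-\Upsilon_j\alpha$, so $\alpha$ solves \eqref{eq:orth}. By \eqref{eq:bessel} and the choice of $s$, the design is admissible. Under Assumption \ref{ass:ball}(i), it also satisfies Assumption \ref{ass:ball}(ii), since the variance there equals $s^2$ times the left side of \eqref{eq:bessel}.

Let $P_\alpha^\circ$ be the same law with the means of $G'$ and $\xi$ set to zero. Integrating products of Gaussian likelihood ratios gives
\[
1+\chi^2\Big(\frac1N\sum_{j=1}^NP_{j,\alpha}^{\otimes n}\,\Big\|\,(P_\alpha^\circ)^{\otimes n}\Big)
=\frac1{N^2}\sum_{i,j=1}^N\exp\Big\{\frac{n}{s^2}\big(1\{i=j\}+\langle F_i\alpha,F_j\alpha\rangle\big)\Big\}.
\]
The diagonal terms contribute at most $N^{-1}\exp\{n(1+d^2)/s^2\}$. By \eqref{eq:near}, the contribution of the other terms tends to one as $N\to\infty$. The total variation distance between the mixture and $(P_\alpha^\circ)^{\otimes n}$ thus tends to zero, uniformly in $\alpha\in\A$.

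Estimators may be projected onto $\A$, so the loss is bounded. Letting $N\to\infty$ shows that $\mathcal R_n$ is at least the minimax risk under $\{(P_\alpha^\circ)^{\otimes n}\colon\alpha\in\A\}$. In that experiment the sample mean of $G$ is sufficient, and it is distributed as $\bar\Upsilon\alpha+t\sigma\zeta/\sqrt n$. Restrict $\alpha$ to $a_0+t(\A-a_0)\subset\A$ for some $a_0\in\A$. Rescaling shows that the minimax risk is at least $t\,\mathcal G_n(\bar\Upsilon)$. Letting $t\uparrow1$ proves $\mathcal R_n\ge\mathcal G_n^*$.

If $\bar\Upsilon a=\bar\Upsilon a'$ for distinct $a,a'\in\A$, then $\mathcal G_n(\bar\Upsilon)\ge\|a-a'\|/2$ for all $n$. Injectivity is therefore necessary for $\mathcal R_n\to0$.

For sufficiency, fix $\epsilon>0$ smaller than the diameter of $\A$. The set $\Ubar\times\{u\in\A-\A\colon\|u\|\ge\epsilon\}$ is compact. By injectivity, it is covered by the open sets $\{(\Upsilon,u)\colon\Upsilon(u,b)\ne0\}$ with $\|b\|=1$. Hence there are unit vectors $b_1,\dots,b_N$ and $\eta>0$ such that $\max_j|\Upsilon(u,b_j)|\ge4\eta$ on this set.

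Let $\mathcal N\subset\A$ be a finite $\eta/L$-net, and let $\hat\alpha$ minimize $\max_j|n^{-1}\sum_im(X_i,a,b_j)|$ over $a\in\mathcal N$. By Chebyshev's inequality, all these averages are within $\eta$ of their means with probability at least $1-N|\mathcal N|\sigma^2/(n\eta^2)$. On that event the minimum is at most $2\eta$. Therefore $\max_j|\Upsilon_0(\hat\alpha-\alpha_0,b_j)|\le3\eta$, which forces $\|\hat\alpha-\alpha_0\|<\epsilon$. The probability bound is uniform over admissible designs and $\A$ is bounded, so $\limsup_n\mathcal R_n\le\epsilon$.\qed

\medskip
\noindent{\sc Proof of Theorem \ref{thm:main}(ii):}
The designs constructed above satisfy Assumption \ref{ass:ball}(ii), so the lower bound remains valid. Since $\Ubar$ is convex, it contains $\conv\U$. Letting $r\downarrow r_n$ in Theorem \ref{thm:seq} gives $\mathcal R_n\le(2+\sqrt5)\pi\,\mathcal G_n^*\le14\,\mathcal G_n^*$.\qed

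\medskip
\noindent{\sc Proof of Theorem \ref{thm:main}(iii):}
Contracting a subset of $\A$ toward a point of $\A$ shows that $M$ is nonincreasing. Compactness makes $M$ finite, so $\epsilon_n\to0$. Since $\A$ contains a segment, $M(\epsilon)\ge3$ for small $\epsilon$. Thus $\epsilon_n\ge\sigma/\sqrt n$ for large $n$.

For the lower bound, take $\epsilon=\epsilon_n/2$ and $M=M(\epsilon)$. Then $n\epsilon^2<\sigma^2\log M$, and $M\ge3$ for large $n$. Contract a set attaining $M$ by the factor $1/(9L)$. The resulting points are more than $\epsilon/(9L)$ apart. For any $\Upsilon\in\U$, their pairwise Kullback--Leibler divergences in the benchmark problem are at most $n(4\epsilon/9)^2/(2\sigma^2)<(\log M)/10$. By Fano's inequality, any test among them has average error probability at least $0.9-\log2/\log3>1/4$. Hence $\mathcal G_n(\Upsilon)\ge\epsilon/(36L)=\epsilon_n/(72L)$.

For the upper bound, take $\epsilon=2\epsilon_n$ and $M=M(\epsilon)$, so that $\sigma^2\log M\le n\epsilon^2$. Let $\mathcal N$ be a maximal subset of $\A$ with pairwise distances greater than $\epsilon$. We claim that a closed ball of radius $2^j\epsilon$ centered in $\mathcal N$ contains at most $M^j$ points of $\mathcal N$. This is clear for $j=0$. For $j\ge1$, choose among the points of $\mathcal N$ in the ball a maximal subset with pairwise distances greater than $2^{j-1}\epsilon$. It has at most $M(2^{j-1}\epsilon)\le M$ elements, and the balls of radius $2^{j-1}\epsilon$ around them cover those points. The claim follows by induction.

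Let $K$ be the smallest odd integer that is at least $2\log_2M+5$. For large $n$, $K\le10n\epsilon^2/\sigma^2\le n$. Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations. With $\T$ from Theorem \ref{thm:id}, let $\hat\Cf(a,a')$ be the median of the block averages of $m(X_i,(a+a')/2,\T(a-a'))$. This criterion is antisymmetric. Let $\hat\alpha$ maximize $\min_{a'\in\mathcal N}\hat\Cf(a,a')$ over $a\in\mathcal N$.

Choose $a^*\in\mathcal N$ with $\|a^*-\alpha_0\|\le\epsilon$. By Assumption \ref{ass:class}(ii), each block average for the pair $(a,a^*)$ has standard deviation at most $\sigma\sqrt{2K/n}\|a-a^*\|\le5\epsilon\|a-a^*\|$. The median exceeds a given level only if $(K+1)/2$ blocks do. Chebyshev's inequality and independence give, for $t>0$,
\[
P\big((\hat\Cf-\Cf_0)(a,a^*)>5t\epsilon\|a-a^*\|\big)\le2^Kt^{-(K+1)}.
\]
Fix $x\ge1$. For $2^{j-1}\epsilon<\|a-a^*\|\le2^j\epsilon$, use this bound with $t=2^{1+j/2}x$. The resulting probabilities sum over $a\in\mathcal N\setminus\{a^*\}$ to at most
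\[
x^{-(K+1)}\sum_{j\ge1}M^j2^{-j(K+1)/2}\le x^{-6}.
\]
Since $2^j<2\|a-a^*\|/\epsilon$, there is a random variable $\Xi_0\ge1$ with $P(\Xi_0>x)\le x^{-6}$ for $x\ge1$ such that
\[
(\hat\Cf-\Cf_0)(a,a^*)\le15\,\Xi_0\,\epsilon^{1/2}\|a-a^*\|^{3/2}\quad\text{for all }a\in\mathcal N.
\]
Apply Lemma \ref{lem:det} with $\mathcal S=\mathcal N$, $J=0$, $r=L\epsilon$, $q=3/2$, and $\Xi=15\,\Xi_0$. It gives $\|\hat\alpha-\alpha_0\|\le c'\,\Xi_0^2\epsilon$, where $c'$ depends only on $\varkappa$ and $L$. Since $E\Xi_0^4\le3$, the proof is complete.\qed

\end{document}
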